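\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\he}{\hat{\mathbf{e}}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\de}{\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Link swimmers without Lie brackets]{Link swimmers in three dimensions:\\ controllability without Lie brackets}
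\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An elementary proof is given of the controllability theorem of Marchello, Morandotti, Shum, and Zoppello for the three-dimensional $2$-link swimmer. The model is Resistive Force Theory with positive drag coefficients and a torsional drag on the first link. For links of equal length, it is shown that the swimmer is controllable if and only if the parallel and perpendicular drag coefficients differ. Strokes which fold the swimmer generate all rotations about the hinge, and a stroke which bends it to a right angle moves the hinge; together they generate every rigid motion. For distinct parallel and perpendicular coefficients, controllability of the $N$-link swimmer is then deduced for all link lengths outside a closed set of measure zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

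At low Reynolds number, the displacement of a swimmer depends on the sequence of shapes it goes through and not on how fast it goes through them. Two rods opening and closing about a fixed hinge axis therefore make no progress. This is Purcell's Scallop Theorem \cite{Purcell}, and it raises the question of how simple a swimmer can be if it is to reach every position and orientation. In the plane, chains of three or more links can do so, for almost all lengths of the links \cite{GMZ13}.

In space, Marchello, Morandotti, Shum, and Zoppello \cite{MMSZ} found that two links are enough, provided the joint has two degrees of freedom and the first link resists spinning about its own axis. Their main theorem \cite[Theorem~3.7]{MMSZ} states that the swimmer with two links of length $L$ is fiber controllable for almost every choice of $L$ and of the drag coefficients $C_\parallel,C_\perp,C_\tau$. They extend it to $N$ links, for almost all lengths, in \cite[Theorem~4.2]{MMSZ}. The proof inverts a $6\times6$ resistance matrix symbolically, computes four iterated Lie brackets and a $6\times6$ determinant, and concludes with an accessibility criterion and the Orbit Theorem. The journal version \cite{MMSZ22} also prescribes the final shape; as its abstract records, it uses Lie brackets spanning eight directions.

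In this paper we replace these computations with an argument on finite strokes, which start and end with the swimmer straight. The rigid displacements they produce form a subgroup $H$ of $SE(3)$, and we make two observations. First, the straight swimmer and the completely folded one are both axially symmetric, and their axes meet at a right angle. Euler angles then show that $H$ contains every rotation about the hinge. Second, if $C_\parallel\neq C_\perp$, a stroke through the right-angled shape moves the hinge. The only subgroup of $SE(3)$ with both properties is $SE(3)$ itself. Two short force balances are the only calculations, and no result from Geometric Control Theory is used.

The argument also identifies the exceptional parameters. For equal lengths and positive coefficients, the $2$-link swimmer is controllable, final shape included, whenever $C_\parallel\neq C_\perp$ (Theorem~\ref{th:two}). It is not even fiber controllable when $C_\parallel=C_\perp$ (Proposition~\ref{prop:iso}). For $C_\parallel\neq C_\perp$, the $N$-link swimmer is controllable for almost all lengths (Theorem~\ref{th:N}). The folded shape is admissible in the model of \cite{MMSZ}, although the links overlap there; Remark~\ref{rem:small} shows that the swimmer can avoid it.

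Several ingredients are borrowed. The description of strokes by a holonomy group goes back to Shapere and Wilczek \cite{SW} and, in control theory, to Kelly and Murray \cite{KM}. The reduction to strokes based at one shape appears in \cite{GMZ24}. It also appears in \cite{KB}, where a three-dimensional $3$-link swimmer is studied at its straight shape by combining motions in two planes. The obstruction under isotropic drag is due to Becker, Koehler, and Stone \cite{BKS}; see also \cite{KL}. Analytic continuation in the lengths is the method of \cite{GMZ13,MMSZ}. We apply it to the endpoint map of a stroke, in the spirit of Sussmann's normal reachability \cite{Sussmann}.

The plan is the following. Section~\ref{sec:dyn} sets up the equations of motion. Section~\ref{sec:contr} contains the proof for two equal links, Section~\ref{sec:N} treats $N$ links, and Section~\ref{sec:concl} closes with some comments.

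\section{Dynamics of the $2$-link swimmer}\label{sec:dyn}

We use the model of \cite[Section~2]{MMSZ}, written in the co-moving frame. The hinge is at the origin of this frame, and two links of lengths $\ell_1,\ell_2>0$ leave it in the directions
\[
\be^{(1)}\coloneqq\he_3,\qquad
\be^{(2)}\coloneqq(\sin\varphi\cos\vartheta,\ \sin\varphi\sin\vartheta,\ \cos\varphi).
\]
The \emph{shape} is $\sigma\coloneqq(\vartheta,\varphi)\in\R^2$; our results are unchanged if $\varphi$ is taken modulo $2\pi$, as in \cite{MMSZ}. The swimmer is \emph{straight} when $\varphi=\pi$ and \emph{folded} when $\varphi=0$. Its position and orientation are given by the rigid motion $g=(\bx,R)\in SE(3)$, $\by\mapsto\bx+R\by$, from the co-moving frame to the lab frame. We identify $SO(3)$ with the subgroup of $SE(3)$ fixing the origin.

Define $\bv\coloneqq R^{-1}\dot\bx$, and define $\bomega$ by $R^{-1}\dot R\,\by=\bomega\times\by$. The point $\by^{(i)}(s)\coloneqq s\be^{(i)}$, $s\in[0,\ell_i]$, has velocity $\bw^{(i)}$, and Resistive Force Theory \cite{GH} assigns to it the force density $\bef^{(i)}$, where
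\begin{equation}\label{eq:rft}
\begin{split}
\bw^{(i)}&\coloneqq\bv+\bomega\times\by^{(i)}+\dot\by^{(i)},\\
\bef^{(i)}&\coloneqq C_\perp\bw^{(i)}+(C_\parallel-C_\perp)\big(\be^{(i)}\cdot\bw^{(i)}\big)\be^{(i)}.
\end{split}
\end{equation}
The first link is also subject to a torsional drag with coefficient $C_\tau$. \emph{Throughout the paper, $C_\parallel,C_\perp,C_\tau>0$.} Self-propulsion means that the total force and the total torque about the hinge vanish:
\begin{equation}\label{eq:balance}
\sum_i\int_0^{\ell_i}\bef^{(i)}\,\de s=\bzero,\qquad
\sum_i\int_0^{\ell_i}\by^{(i)}\times\bef^{(i)}\,\de s+\ell_1C_\tau(\bomega\cdot\he_3)\he_3=\bzero.
\end{equation}

These six linear equations determine $(\bv,\bomega)$ uniquely. Indeed, consider the homogeneous system, in which $\dot\by^{(i)}=\bzero$. Taking scalar products with $\bv$ and $\bomega$ and adding gives
\[
\sum_i\int_0^{\ell_i}\bef^{(i)}\cdot\bw^{(i)}\,\de s+\ell_1C_\tau(\bomega\cdot\he_3)^2=0.
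\]
All terms are non-negative, so $\bv+s\,\bomega\times\he_3=\bzero$ for every $s\in[0,\ell_1]$ and $\bomega\cdot\he_3=0$. Hence $\bv=\bomega=\bzero$. In particular, to find the motion it is enough to exhibit one solution of \eqref{eq:balance}.

By Cramer's rule, the equations of motion have the form
\begin{equation}\label{eq:system}
\dot g=g\big(\xi_1(\sigma)u_1+\xi_2(\sigma)u_2\big),\qquad \dot\varphi=u_1,\qquad\dot\vartheta=u_2,
\end{equation}
where $\xi_1,\xi_2$ take values in $\mathfrak{se}(3)$ and are analytic in $(\sigma,\ell_1,\ell_2)$. The equation for $g$ is linear. Thus, given initial data and bounded measurable controls $u_1,u_2$, there is a unique absolutely continuous solution, defined for all times.

\section{Controllability}\label{sec:contr}

\subsection{Preliminaries}\label{sec:prel}

\begin{defin}\label{def:contr}
The swimmer is \emph{controllable} if any state $(g_0,\sigma_0)$ can be steered to any state $(g_1,\sigma_1)$ in finite time with bounded controls. It is \emph{fiber controllable} if any $(g_0,\sigma_0)$ can be steered to any $g_1$, the final shape being free.
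\end{defin}

The first property implies the second. For a polygonal path $\gamma\colon[0,T]\to\R^2$ of shapes, let $[\gamma]\coloneqq g(0)^{-1}g(T)$ be its \emph{displacement}. Let $Q_\alpha$ and $X_\alpha$ be the rotations by the angle $\alpha$ about the $z$-axis and the $x$-axis, respectively. Displacements obey three rules.
\begin{itemize}
\item[(D1)] By \eqref{eq:system}, $[\gamma]$ depends neither on $g(0)$ nor on the speed along $\gamma$. The path $\gamma$ followed by $\gamma'$ has displacement $[\gamma][\gamma']$, and the reverse of $\gamma$ has displacement $[\gamma]^{-1}$.
\item[(D2)] Adding a constant $\alpha$ to $\vartheta$ along $\gamma$ changes $[\gamma]$ into $Q_\alpha[\gamma]Q_{-\alpha}$. Indeed, $Q_\alpha$ fixes $\he_3$, so \eqref{eq:rft} and \eqref{eq:balance} are preserved when $Q_\alpha$ is applied to $\be^{(2)}$, $\bv$, and $\bomega$.
\item[(D3)] A path along the line $\varphi=0$ or the line $\varphi=\pi$ has displacement equal to the identity, because $\be^{(2)}$ is constant on these lines.
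\end{itemize}

A \emph{stroke} is a closed polygonal path based at the straight shape $\sigma_*\coloneqq(0,\pi)$. By (D1), the set
\[
H\coloneqq\{[\gamma]:\gamma\text{ is a stroke}\}
\]
is a subgroup of $SE(3)$. A stroke shifted by $\alpha$ in $\vartheta$ can be joined to $\sigma_*$ along $\varphi=\pi$, so (D2) and (D3) give
\begin{equation}\label{eq:normal}
Q_\alpha HQ_{-\alpha}\subset H\qquad\text{for all }\alpha\in\R.
\end{equation}

\begin{lemma}\label{lem:H}
If $H=SE(3)$, the swimmer is controllable.
\end{lemma}
\begin{proof}
Let $\gamma_0$ be the segment from $\sigma_0$ to $\sigma_*$, and $\gamma_1$ the segment from $\sigma_*$ to $\sigma_1$. Follow $\gamma_0$, then a stroke with displacement $[\gamma_0]^{-1}g_0^{-1}g_1[\gamma_1]^{-1}$, then $\gamma_1$.
\end{proof}

\subsection{The controllability theorem}\label{sec:thm}

\begin{theorem}[Controllability of the $2$-link]\label{th:two}
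Let $\ell_1=\ell_2=L>0$ and $C_\parallel,C_\perp,C_\tau>0$, with $C_\parallel\neq C_\perp$. Then $H=SE(3)$, and the $2$-link swimmer is controllable. In particular, it is fiber controllable for almost every $(C_\parallel,C_\perp,C_\tau,L)\in(0,+\infty)^4$.
\end{theorem}

\begin{proof}
We use the rectangular strokes which bend, turn, and straighten the swimmer:
\[
(0,\pi)\to(0,\varphi)\to(\alpha,\varphi)\to(\alpha,\pi)\to(0,\pi).
\]
Let $B_\varphi$ and $M_\varphi(\alpha)$ be the displacements of the first and second sides. By (D1)--(D3), the whole stroke has displacement
\begin{equation}\label{eq:S}
S_\varphi(\alpha)\coloneqq B_\varphi\,M_\varphi(\alpha)\,Q_\alpha B_\varphi^{-1}Q_{-\alpha}\in H.
\end{equation}

\smallskip
\noindent\textit{Step 1: bending.} Start from $\sigma_*$ with $g$ the identity, keep $\vartheta=0$, and put $\beta\coloneqq\varphi/2$. We claim that the swimmer closes symmetrically about the $x$-axis of the lab frame. That is, $R$ is the rotation by $\frac\pi2-\beta$ about $\he_2$, so that the links point along $(\cos\beta,0,\pm\sin\beta)$, and the hinge is at $h(\beta)\he_1$, with $h(\frac\pi2)=0$.

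In such a motion all forces lie in the $xz$-plane, and the first link does not spin about its axis. The reflection $z\mapsto-z$ exchanges the links, so their torques cancel, as do the $z$-components of their forces. What remains of \eqref{eq:balance} is the vanishing of the $x$-component of the force on each link:
\[
LD(\beta)\,h'(\beta)-\frac{L^2}{2}C_\perp\sin\beta=0,\qquad
D(\beta)\coloneqq C_\parallel\cos^2\beta+C_\perp\sin^2\beta.
\]
This equation defines $h$, and the claim follows by uniqueness. We draw two consequences.

At $\varphi=0$, the first link lies on the $x$-axis and points along $\he_1$. So $B_0$ maps the oriented $z$-axis onto the oriented $x$-axis, and
\begin{equation}\label{eq:fold}
B_0Q_\alpha B_0^{-1}=X_\alpha.
\end{equation}

Next, the centroid of the swimmer is at $c(\beta)\he_1$, where $c=h+\frac L2\cos\beta$. We have $c(\frac\pi2)=0$ and
\[
c'(\beta)=\frac L2\,(C_\perp-C_\parallel)\,\frac{\sin\beta\cos^2\beta}{D(\beta)},
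\]
so $c(\frac\pi4)\neq0$. At $\varphi=\frac\pi2$ the links point along $\he_3$ and $\he_1$ in the co-moving frame. The map $B_{\pi/2}$ sends their bisector onto the $x$-axis, and their centroid $(\frac L4,0,\frac L4)$ to $c(\frac\pi4)\he_1\neq\bzero$. Hence
\begin{equation}\label{eq:p}
\bp\coloneqq B_{\pi/2}^{-1}(\bzero)=(d,0,d)\qquad\text{for some } d\neq L/4.
\end{equation}

\smallskip
\noindent\textit{Step 2: $H$ contains $SO(3)$.} By (D3), $M_0(\alpha)$ is the identity, so \eqref{eq:S} and \eqref{eq:fold} give
\[
S_0(\alpha)=X_\alpha Q_{-\alpha}.
\]
In particular $J\coloneqq S_0(\pi)\in H$ is the half-turn about the $y$-axis, and $JQ_{-\alpha}J^{-1}=Q_\alpha$. By \eqref{eq:normal},
\[
Q_{2\alpha}=(Q_\alpha JQ_{-\alpha})\,J^{-1}\in H\qquad\text{for all }\alpha.
\]
Thus $H$ contains every $Q_\alpha$, and also every $X_\alpha=S_0(\alpha)Q_\alpha$. Every rotation can be written as $Q_{\alpha_1}X_{\alpha_2}Q_{\alpha_3}$ (Euler angles), so $SO(3)\subset H$.

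\smallskip
\noindent\textit{Step 3: some stroke moves the hinge.} At the shape $(0,\frac\pi2)$, take $\dot\vartheta=1$ and $\dot\varphi=0$, so that $\be^{(2)}=\he_1$ and $\dot\be^{(2)}=\he_2$. The solution of \eqref{eq:balance} is
\[
\bv=-2\mu L\,\he_2,\qquad \bomega=-3\mu\,\he_1+(5\mu-1)\,\he_3,\qquad
\mu\coloneqq\frac{3C_\tau}{2C_\perp L^2+15C_\tau}>0.
\]
Indeed, the velocities $\bw^{(1)}=\mu(3s-2L)\he_2$ and $\bw^{(2)}=\mu(5s-2L)\he_2$ are perpendicular to the links, so $\bef^{(i)}=C_\perp\bw^{(i)}$. The three non-trivial equations in \eqref{eq:balance} then reduce to the identities
\[
\int_0^L(8s-4L)\,\de s=0,\quad
\int_0^Ls(3s-2L)\,\de s=0,\quad
\tfrac23C_\perp L^3\mu+LC_\tau(5\mu-1)=0.
\]
Therefore, by \eqref{eq:p},
\[
\frac{\de}{\de\alpha}\Big|_{\alpha=0}M_{\pi/2}(\alpha)Q_\alpha(\bp)
=\bv+(\bomega+\he_3)\times\bp=2\mu(4d-L)\,\he_2\neq\bzero.
\]
So $M_{\pi/2}(\alpha)Q_\alpha(\bp)\neq\bp$ for small $\alpha\neq0$. For such $\alpha$, by \eqref{eq:S}, the element $S\coloneqq S_{\pi/2}(\alpha)$ of $H$ satisfies
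\[
\ba\coloneqq S(\bzero)=B_{\pi/2}M_{\pi/2}(\alpha)Q_\alpha(\bp)\neq B_{\pi/2}(\bp)=\bzero.
\]

\smallskip
\noindent\textit{Step 4: $H$ contains the translations.} Write $S=(\ba,R)$. By Step~2, the translation $SR^{-1}$ by $\ba$ is in $H$. So are its conjugates by rotations, which are all the translations of length $|\ba|$. Every vector of length at most $2|\ba|$ is a sum of two vectors of length $|\ba|$, so these translations generate all translations. Thus $H=SE(3)$, and Lemma~\ref{lem:H} applies.
\end{proof}

The controls obtained are piecewise constant and, by (D1), the final time can be any $T>0$. The following classical observation \cite{BKS} shows that the hypothesis $C_\parallel\neq C_\perp$ is necessary.

\begin{proposition}\label{prop:iso}
If $C_\parallel=C_\perp$, the $2$-link swimmer is not fiber controllable.
\end{proposition}
\begin{proof}
In the lab frame, the total force is $C_\perp(\ell_1+\ell_2)$ times the velocity of the centroid. The centroid is therefore at rest, and the hinge stays within distance $\ell_1+\ell_2$ of it.
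\end{proof}

\begin{remark}
The determinant in \cite[(3.9)--(3.10)]{MMSZ} does not vanish identically on $\{C_\parallel=C_\perp\}$. By Proposition~\ref{prop:iso}, its non-vanishing alone does not imply global fiber controllability; note that two of its columns come from fields which change the shape. Theorem~\ref{th:two} shows that the statement of \cite[Theorem~3.7]{MMSZ} is nevertheless correct. This remark concerns the preprint only.
\end{remark}

\section{The $N$-link swimmer}\label{sec:N}

As in \cite[Section~4]{MMSZ}, we attach a chain of further links to the free end of the second one. All lengths $\ell_1,\dots,\ell_N$ are positive. For $i\geq2$, the direction $\be^{(i)}$ in the co-moving frame is given by two controlled angles $(\vartheta^{(i)},\varphi^{(i)})$, and
\[
\by^{(i)}(s)\coloneqq\sum_{j=2}^{i-1}\ell_j\be^{(j)}+s\be^{(i)}.
\]
The motion is again governed by \eqref{eq:rft} and \eqref{eq:balance}. The uniqueness argument of Section~\ref{sec:dyn}, rule (D1), and Definition~\ref{def:contr} carry over unchanged.

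When links $2,\dots,N$ are given the same angles, these equations are exactly those of a $2$-link swimmer with lengths $(\ell_1,\ell_2+\dots+\ell_N)$. If that swimmer has $H=SE(3)$, then the $N$-link swimmer is controllable. The proof is that of Lemma~\ref{lem:H}: straighten all the links, perform a stroke, and move to the final shape.

It remains to study the $2$-link swimmer with arbitrary lengths $\lambda\in(0,+\infty)^2$, whose group we denote by $H_\lambda$. For $k\geq3$ and $\bsigma=(\sigma_1,\dots,\sigma_k)\in\R^{2k}$, let
\[
\Phi_k(\bsigma;\lambda)\in SE(3)\subset\R^{12}
\]
be the displacement of the stroke $\sigma_*\to\sigma_1\to\dots\to\sigma_k\to\sigma_*$. Each side contributes the time-one solution of a linear differential equation whose coefficients are analytic in time, in the endpoints, and in $\lambda$. So $\Phi_k$ is analytic in $(\bsigma,\lambda)$. Let $\Delta_k(\bsigma;\lambda)$ be the sum of the squares of the $6\times6$ minors of the Jacobian $\partial_{\bsigma}\Phi_k$; it is analytic too.

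\begin{lemma}\label{lem:rank}
$H_\lambda=SE(3)$ if and only if $\Delta_k(\bsigma;\lambda)\neq0$ for some $k$ and $\bsigma$.
\end{lemma}
\begin{proof}
The group $H_\lambda$ is the union of the images of the countably many maps $\Phi_k(\,\cdot\,;\lambda)$. Sard's theorem \cite{Sard} states that the critical values of a $C^\infty$ map between manifolds form a null set. If every $\Delta_k(\,\cdot\,;\lambda)$ vanishes identically, all values are critical, so $H_\lambda$ is a null subset of $SE(3)$.

If instead $\Delta_k(\bsigma;\lambda)\neq0$, then $\Phi_k(\,\cdot\,;\lambda)$ is a submersion into $SE(3)$ at $\bsigma$, so $H_\lambda$ has an interior point. A subgroup with an interior point is open and closed, and $SE(3)$ is connected.
\end{proof}

\begin{theorem}[Controllability of the $N$-link]\label{th:N}
Let $N\geq2$ and $C_\parallel,C_\perp,C_\tau>0$, with $C_\parallel\neq C_\perp$. There is a relatively closed set $Z\subset(0,+\infty)^N$ of measure zero, which may depend on the coefficients, such that the $N$-link swimmer is controllable for all $(\ell_1,\dots,\ell_N)\in(0,+\infty)^N\setminus Z$.
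\end{theorem}
\begin{proof}
By Theorem~\ref{th:two} and Lemma~\ref{lem:rank}, there are $k$ and $\bsigma$ with $\Delta_k(\bsigma;(1,1))\neq0$. The analytic function
\[
(\ell_1,\dots,\ell_N)\mapsto\Delta_k\big(\bsigma;(\ell_1,\ell_2+\dots+\ell_N)\big)
\]
is therefore not identically zero on the connected set $(0,+\infty)^N$. Its zero set $Z$ is thus closed and has measure zero. Outside $Z$, Lemma~\ref{lem:rank} gives $H_{(\ell_1,\ell_2+\dots+\ell_N)}=SE(3)$, and controllability follows.
\end{proof}

\begin{remark}[Small strokes suffice]\label{rem:small}
Suppose that $H_\lambda=SE(3)$, and let $U\subset\R^2$ be any open disc centred at $\sigma_*$. By Lemma~\ref{lem:rank}, some analytic function $\Delta_k(\,\cdot\,;\lambda)$ is not identically zero, so it is non-zero at a point of $U^k$. The displacements of the strokes contained in $U$ then form a subgroup with an interior point, which must be $SE(3)$. Hence the strokes in Theorems~\ref{th:two} and~\ref{th:N} can be chosen with $\varphi$ as close to $\pi$ as we wish, and the links never overlap during them.
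\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

For two equal links and positive drag coefficients, controllability is equivalent to $C_\parallel\neq C_\perp$. The proof separates the roles of the hypotheses. Rotations about the hinge come from symmetry, and Step~2 does not use the anisotropy of the drag. Translations come from the non-zero factor $\mu(4d-L)$ in Step~3, where $\mu\neq0$ expresses the torsional drag and $4d\neq L$ the anisotropy.

For unequal links the mirror symmetry of Step~1 is lost. Theorem~\ref{th:N} then gives controllability, for $C_\parallel\neq C_\perp$, for almost all lengths; we have not decided whether any exceptional lengths exist. The optimal control problems of \cite[Section~5]{MMSZ} are not addressed here.

\end{document}
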